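\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{array}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{url}

\newcommand{\klam}[1]{\left\{ #1 \right\}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcolumntype{R}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{Letters, Words, and a Cancellation:\\
  A Short Proof for the Normalized Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle

\begin{abstract}
  D\k{e}bowski showed that a self-avoiding code from two-sided
  sequences of words to two-sided sequences of letters induces a
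  bijection, called the normalized transport, between two classes of
  stationary ergodic measures: those with a finite mean word length
  and those that give a positive probability to the image of the code.
  We give a shorter, self-contained proof of this theorem. It rests on
  the observation that shifting the positions within a word deletes
  one word boundary and adds the next one. Canceling the remaining
  positions yields stationarity and ergodicity in both directions, and
  the inversion formula then follows from stationarity. We use no
  series over recurrence times, no recurrence theorem, and no theory
  of synchronizable codes. As a supplement, we recover the extensions
  to non-ergodic and asymptotically mean stationary measures, under
  the conditional forms of the same assumptions, without the ergodic
  decomposition.
  \\[1em]
  \textbf{Key words}: stationary processes, self-avoiding codes,
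  induced transformations, Kac's formula
  \\[1em]
  \textbf{MSC 2020}: 60G10, 28D05, 94A45
\end{abstract}

\end{titlepage}

\section{Introduction}
\label{secIntroduction}

Imagine an infinite text with a cursor placed in front of each letter
of one chosen word. What happens when all these cursors move one letter
to the right? Almost nothing: the position at the beginning of the word
is vacated, the position at the beginning of the next word is taken,
and the positions in between stay occupied. We will show that this
remark is enough to relate stationary models of words to stationary
models of letters.

The relation in question was formulated by D\k{e}bowski
\cite{Debowski24}, following earlier work on variable-length coding of
measures \cite{GrayKieffer80, Debowski10, Debowski21}. His main theorem
concerns self-avoiding codes, which generalize writing words with
separating spaces. For such a code, two explicit formulas, called the
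normalized transport, match the stationary ergodic measures on words
that have a finite mean word length with the stationary ergodic
measures on letters that give a positive probability to the image of
the code.

In the language of ergodic theory, a self-avoiding code identifies the
shift of words with a first return map of the shift of letters. The
theorem is thus a form of the classical results of Kakutani
\cite{Kakutani43} on induced transformations and of Kac \cite{Kac47} on
the mean recurrence time, see \cite[Section 1.5]{Aaronson97}. For this
reason, a new proof should be compared also with the concise modern
treatments of those results \cite{Levy06, BaccelliKonstantopoulos07,
  DoucOthers22, MeyerovitchWeiss24}. These arguments, like the one in
\cite{Debowski24}, share a computation. An event is cut into pieces
according to the time of the next or the last visit to a given set,
each piece is shifted by its own amount, and the pieces are summed up.

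The present paper proves the theorem of \cite{Debowski24}, with
unchanged assumptions and conclusions, without this computation. We
write the remark about cursors once for sets and once for counts. The
first form carries stationarity and ergodicity from letters to words,
and the second carries them from words to letters. The inversion
formula, which is the longest step in \cite{Debowski24}, is proved
after stationarity rather than before it. At that point it only says
that two stationary measures that agree at word boundaries agree inside
words too.

The article is organized in the following way. Section
\ref{secPreliminaries} fixes the notation. Section \ref{secCodes}
recalls self-avoiding codes and formalizes the remark about cursors.
Section \ref{secTransport} states the main theorem, reviews the earlier
proofs, and gives ours. Section \ref{secNonErgodic} is a supplement on
non-ergodic measures, not needed for the main theorem. Section
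\ref{secProblems} closes with two questions.

\section{Preliminaries}
\label{secPreliminaries}

We follow the setting of \cite{Debowski24}. Let $\mathbb{X}$ and
$\mathbb{Y}$ be countable alphabets, and let $T_X$ and $T_Y$ be the
shifts of two-sided sequences over them. We fix shift-invariant Borel
sets $\Omega_X\subset\mathbb{X}^{\mathbb{Z}}$ and
$\Omega_Y\subset\mathbb{Y}^{\mathbb{Z}}$. For $Z\in\klam{X,Y}$, let
$\mathcal{J}_Z$ be the $\sigma$-field of Borel subsets of $\Omega_Z$,
called events, and let
\begin{align}
  \mathcal{I}_Z:=\klam{D\in\mathcal{J}_Z: T_Z D=D}.
\end{align}
A measure $\mu$ on $\mathcal{J}_Z$, finite or not, is stationary if
$\mu(T_Z D)=\mu(D)$ for all $D\in\mathcal{J}_Z$. As the shifts are
invertible, $T_Z$ may be replaced by $T_Z^{-1}$ in both definitions. A
probability measure is ergodic if it takes only values $0$ and $1$ on
$\mathcal{I}_Z$. We write $\mathbb{E}_Z$ for the class of stationary
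ergodic probability measures. A measure is carried by an event if it
vanishes on its complement. The indicator function of $D$ is $\one_D$.

A measurable injection $g:\Omega_X\to\Omega_Y$ maps events to events,
by the Lusin--Souslin theorem \cite[Theorem 15.1]{Kechris95}. Hence any
measure $\nu$ on $\mathcal{J}_Y$ defines a measure
$(\nu\circ g)(A):=\nu(g(A))$ on $\mathcal{J}_X$. This fact is needed
already to state the main theorem. Apart from it, the proof uses only
the basic properties of measures and integrals.

\section{Self-avoiding codes}
\label{secCodes}

The first two definitions are taken from \cite{Debowski24}.

\begin{definition}[self-avoiding code]
  A measurable injection $g:\Omega_X\to\Omega_Y$ with image
  $C:=g(\Omega_X)$ is a self-avoiding code if for each $x\in\Omega_X$
  the quasi-period
  \begin{align}
    L_g(x):=\inf\klam{j\ge 1: T_Y^j g(x)=g(T_X x)}
  \end{align}
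  is finite and $T_Y^l g(x)\notin C$ for $0<l<L_g(x)$.
\end{definition}

From now on, $g$ is a fixed self-avoiding code and $C$ is its image.

\begin{definition}[spread]
  The spread of $B\in\mathcal{J}_Y$ is the random variable
  \begin{align}
    G_g(B)(x):=\sum_{l=0}^{L_g(x)-1}\one_B(T_Y^l g(x)).
  \end{align}
\end{definition}

The spread counts certain points. We will also collect these points
into sets.

\begin{definition}[inside and span]
  The inside and the span of $A\in\mathcal{J}_X$ are, respectively,
  \begin{align}
    A^\circ&:=\klam{T_Y^l g(x): x\in A,\ 0<l<L_g(x)},
    &
    \hat A&:=g(A)\cup A^\circ.
  \end{align}
\end{definition}
Both are events, since $A^\circ=\bigcup_{l\ge 1}T_Y^l g(A\cap(L_g>l))$.

\begin{example}[words with spaces]
  Suppose that $g$ spells out each word and appends a space, distinct
  words having distinct spellings without spaces. Then $L_g(x)$ is the
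  length of the first word of $x$, the space included. Set $g(A)$
  consists of the texts from $A$ with the cursor in front of the first
  word. Set $A^\circ$ consists of the same texts with the cursor inside
  that word.
\end{example}

Here is the remark about cursors. Symbol $\sqcup$ denotes a disjoint
union.

\begin{proposition}
  \label{theoShift}
  For all $A\in\mathcal{J}_X$ and $B\in\mathcal{J}_Y$,
  \begin{gather}
    \label{Sets}
    \hat A=g(A)\sqcup A^\circ,
    \qquad
    T_Y\hat A=A^\circ\sqcup g(T_X A),
    \\
    \label{Counts}
    G_g(T_Y^{-1}B)+\one_B\circ g=G_g(B)+\one_B\circ g\circ T_X,
    \\
    \label{Base}
    \hat A\cap C=g(A),
    \qquad
    G_g(g(A))=\one_A.
  \end{gather}
\end{proposition}
\begin{proof}
  Shift $T_Y$ turns the first of the following lists into the second:
  \begin{align*}
    \begin{array}{ccccc}
      g(x), & T_Y g(x), & \ldots, & T_Y^{L_g(x)-1}g(x); & \\[2pt]
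            & T_Y g(x), & \ldots, & T_Y^{L_g(x)-1}g(x), & g(T_X x).
    \end{array}
  \end{align*}
  The shared entries lie outside $C$ because $g$ is self-avoiding.
  Taking the union over $x\in A$ gives (\ref{Sets}). Counting the
  entries that belong to $B$ gives (\ref{Counts}). Finally, the only
  entry of the first list in $C$ is $g(x)$, and it belongs to $g(A)$
  exactly when $x\in A$. This gives (\ref{Base}).
\end{proof}

\section{Normalized transport}
\label{secTransport}

The two classes of measures to be matched are
\begin{align}
  \mathbb{E}_X^g&:=\klam{P_X\in\mathbb{E}_X:\textstyle\int L_g\,dP_X<\infty},
  &
  \mathbb{E}_Y^g&:=\klam{P_Y\in\mathbb{E}_Y: P_Y(C)>0}.
\end{align}
In \cite{Debowski24}, these conditions are written conditionally on the
invariant $\sigma$-fields, which makes no difference for ergodic
measures.

\begin{theorem}[\mbox{\cite[Theorem 1]{Debowski24}}]
  \label{theoMain}
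  For a self-avoiding code $g:\Omega_X\to\Omega_Y$ with image $C$, the
  formulas
  \begin{align}
    \label{Up}
    P_Y(B)&=\frac{\int G_g(B)\,dP_X}{\int L_g\,dP_X},
    \quad B\in\mathcal{J}_Y,
    \\
    \label{Down}
    P_X(A)&=\frac{P_Y(g(A))}{P_Y(C)},
    \quad A\in\mathcal{J}_X,
  \end{align}
  are related as follows:
  \begin{enumerate}
  \item We have $P_X\in\mathbb{E}_X^g$ together with (\ref{Up}) if and
    only if we have $P_Y\in\mathbb{E}_Y^g$ together with (\ref{Down}).
  \item In that case,
    \begin{align}
      \label{Kac}
      \int L_g\,dP_X=\frac{1}{P_Y(C)}.
    \end{align}
  \end{enumerate}
\end{theorem}
The proof is given in Section \ref{secMain}.

Let us first discuss the earlier arguments. Besides \cite{Debowski24},
the closest is that of Baccelli and Konstantopoulos \cite[Section
2]{BaccelliKonstantopoulos07}, who work with an abstract invertible
transformation. Table \ref{tabProofs} compares the three proofs. Douc,
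Durmus, Enfroy, and Olsson \cite[Theorem 2.1]{DoucOthers22} obtain the
analogue of (\ref{Up}) for Markov chains from a last-exit decomposition
and a passage to the limit. Levy \cite{Levy06} and Meyerovitch and
Weiss \cite{MeyerovitchWeiss24} derive Kac's formula (\ref{Kac}) from
transport identities for group actions. There the cutting and summing
takes place in the proof of the general identity, and the
correspondence of ergodic measures needs a further argument.

\begin{table}[t]
  \centering
  \footnotesize
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{R{2.3cm}R{3.4cm}R{3.3cm}R{2.9cm}}
    \hline
    Step & Paper \cite{Debowski24}
    & Paper \cite{BaccelliKonstantopoulos07} & This paper
    \\
    \hline
    $P_Y$ is stationary
    & identity (\ref{Counts})
    & identity (\ref{Counts})
    & identity (\ref{Counts})
    \\
    $P_X$ is stationary
    & series over the values of $L_g$
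    & series over return times, Poincar\'e's theorem
    & identity (\ref{Sets})
    \\
    (\ref{Down}) implies (\ref{Up})
    & series over the last visit to $C$, Poincar\'e's theorem
    & series over the last visit to $C$, Poincar\'e's theorem
    & the two steps above and agreement on $C$
    \\
    Ergodicity
    & adjusted and synchronizable codes,
      \cite[Theorem 10.10]{Debowski21}
    & not treated
    & (\ref{Sets}) and (\ref{Counts}) again
    \\
    \hline
  \end{tabular}
  \caption{The main tools of the three proofs.\label{tabProofs}}
\end{table}

Several of our ingredients are old. The telescoping identity
(\ref{Counts}) is standard and appears in both \cite{Debowski24} and
\cite[Proposition 2]{BaccelliKonstantopoulos07}. The span $\hat A$ is
the part of Kakutani's tower \cite{Kakutani43} above $g(A)$, and such
sets are a customary tool for proving ergodicity. An invariant measure
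is well known to be determined by its restriction to a set that meets
all orbits, cf.\ \cite[Section 3]{DoughertyJacksonKechris94}. Deducing
the mean recurrence time from uniqueness of an invariant measure is
familiar from Markov chains \cite[Section 1.7]{Norris97}. What we add
is the use of (\ref{Sets}) for arbitrary events rather than invariant
ones, and an order of steps in which Proposition \ref{theoShift} is the
only calculation. An identity as elementary as (\ref{Sets}) may well
have been noticed before.

\subsection{Proof of Theorem \ref{theoMain}}
\label{secMain}

For a finite measure $\mu$ on $\mathcal{J}_X$, let
\begin{align}
  \hat\mu(B):=\int G_g(B)\,d\mu,
  \quad B\in\mathcal{J}_Y.
\end{align}
This is a measure carried by $\hat\Omega_X$, with total mass
$\int L_g\,d\mu$, possibly infinite. By (\ref{Base}), it satisfies
\begin{align}
  \label{Restriction}
  \hat\mu\circ g=\mu.
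\end{align}

\subsubsection{Stationarity}
\label{secStationarity}

\emph{If $\mu$ and $\nu$ are finite stationary measures on
  $\mathcal{J}_X$ and $\mathcal{J}_Y$, respectively, then $\hat\mu$ and
  $\nu\circ g$ are stationary.}

For $\hat\mu$, we integrate (\ref{Counts}) and cancel the equal finite
terms $\int\one_B\circ g\,d\mu$ and $\int\one_B\circ g\circ T_X\,d\mu$.
For $\nu\circ g$, we apply $\nu$ to (\ref{Sets}) and cancel
$\nu(A^\circ)$ in
\begin{align}
  \label{Cancellation}
  \nu(g(A))+\nu(A^\circ)=\nu(\hat A)=\nu(T_Y\hat A)
  =\nu(A^\circ)+\nu(g(T_X A)).
\end{align}

\subsubsection{Invertibility}
\label{secInvertibility}

\emph{If $\nu$ is a finite stationary measure carried by $\hat\Omega_X$
  and $\mu=\nu\circ g$, then $\hat\mu=\nu$.}

Indeed, by (\ref{Restriction}), measures $\hat\mu$ and $\nu$ agree on
all events contained in $C$. Both are stationary by Section
\ref{secStationarity}, so they agree on all events contained in
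$T_Y^l C$, for each $l\ge 0$. These countably many sets cover
$\hat\Omega_X$, which carries both measures.

\subsubsection{Ergodicity and normalization}
\label{secErgodicity}

Assume $P_X\in\mathbb{E}_X^g$ and (\ref{Up}), that is, $P_Y=\hat P_X/m$
with $m:=\int L_g\,dP_X$. Then $P_Y$ is a stationary probability
measure, and $P_Y\circ g=P_X/m$ by (\ref{Restriction}). Hence
$P_Y(C)=1/m>0$, and we obtain (\ref{Down}) and (\ref{Kac}). Let
$B\in\mathcal{I}_Y$. By (\ref{Counts}), function $\one_B\circ g$ is
$T_X$-invariant, so it is $P_X$-almost surely a constant, $0$ or $1$.
Since $G_g(B)=L_g\cdot(\one_B\circ g)$, probability $P_Y(B)$ equals
that constant. Thus $P_Y\in\mathbb{E}_Y^g$.

Conversely, assume $P_Y\in\mathbb{E}_Y^g$ and (\ref{Down}). Then $P_X$
is a stationary probability measure. Let $A\in\mathcal{I}_X$. By
(\ref{Sets}), event $\hat A$ is $T_Y$-invariant, so it has probability
$0$ or $1$. By (\ref{Base}), we get
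\begin{align}
  P_X(A)=\frac{P_Y(\hat A\cap C)}{P_Y(C)}=P_Y(\hat A)\in\klam{0,1}.
\end{align}
Thus $P_X$ is ergodic, and the case $A=\Omega_X$ shows that
$\hat\Omega_X$ carries $P_Y$. Section \ref{secInvertibility} now yields
$P_Y=P_Y(C)\hat P_X$. Comparing the total masses gives (\ref{Kac}).
Hence $P_X\in\mathbb{E}_X^g$ and (\ref{Up}) holds. This proves Theorem
\ref{theoMain}. $\Box$

\section{Non-ergodic measures}
\label{secNonErgodic}

Paper \cite{Debowski24} extends Theorem \ref{theoMain} twice: to
stationary measures by the ergodic decomposition, and to asymptotically
mean stationary measures by computing relative frequencies along coded
sequences. Since Sections \ref{secStationarity} and
\ref{secInvertibility} do not assume ergodicity, both extensions can be
reached directly.

For stationary probability measures $P_X$ and $P_Y$, consider the
conditional expectation and the conditional probability
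\begin{align}
  \ell&:=\operatorname{E}_{P_X}(L_g|\mathcal{I}_X)\in[1,\infty],
  &
  p&:=P_Y(C|\mathcal{I}_Y)\in[0,1].
\end{align}
We write $P_X\in\mathbb{S}_X^g$ if $\ell<\infty$ almost surely, and
$P_Y\in\mathbb{S}_Y^g$ if $p>0$ almost surely.

\begin{theorem}[cf.\ \mbox{\cite[Section 4]{Debowski24}}]
  \label{theoStationary}
  For a self-avoiding code $g$, take the formulas
  \begin{align}
    \label{GeneralUp}
    P_Y(B)&=\int
    \frac{\operatorname{E}_{P_X}(G_g(B)|\mathcal{I}_X)}{\ell}\,dP_X,
    \quad B\in\mathcal{J}_Y,
    \\
    \label{GeneralDown}
    P_X(A)&=\int\frac{P_Y(g(A)|\mathcal{I}_Y)}{p}\,dP_Y,
    \quad A\in\mathcal{J}_X.
  \end{align}
  \begin{enumerate}
  \item We have $P_X\in\mathbb{S}_X^g$ together with (\ref{GeneralUp})
    if and only if we have $P_Y\in\mathbb{S}_Y^g$ together with
    (\ref{GeneralDown}).
  \item In that case, $P_Y(B)=P_X(g^{-1}(B))$ for all
    $B\in\mathcal{I}_Y$.
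  \end{enumerate}
\end{theorem}

A probability measure $P_Z$ is asymptotically mean stationary (AMS) if
$\bar P_Z(D):=\lim_{n}\frac{1}{n}\sum_{i=0}^{n-1}P_Z(T_Z^{-i}D)$ exists
for each $D\in\mathcal{J}_Z$. The mean $\bar P_Z$ is then a stationary
probability measure \cite{GrayKieffer80}. Let $\mathbb{A}_Z^g$ consist
of the AMS measures with $\bar P_Z\in\mathbb{S}_Z^g$. This agrees with
the definition in \cite{Debowski24} because $P_Z=\bar P_Z$ on
$\mathcal{I}_Z$.

\begin{theorem}[\mbox{\cite[Theorem 2]{Debowski24}}]
  \label{theoAMS}
  For a self-avoiding code $g$:
  \begin{enumerate}
  \item We have $P_X\in\mathbb{A}_X^g$ and $P_Y=P_X\circ g^{-1}$ if and
    only if we have $P_Y\in\mathbb{A}_Y^g$, $P_X=P_Y\circ g$, and
    $P_Y(C)=1$.
  \item In that case, the means $\bar P_X$ and $\bar P_Y$ satisfy
    (\ref{GeneralUp}) and (\ref{GeneralDown}).
  \end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{theoStationary}}

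Proposition \ref{theoShift} gives
\begin{align}
  \label{Fields}
  \mathcal{I}_X=\klam{g^{-1}(B): B\in\mathcal{I}_Y},
\end{align}
since these preimages are invariant by (\ref{Counts}), whereas each
$A\in\mathcal{I}_X$ is the preimage of $\hat A\in\mathcal{I}_Y$. Below,
$B$ ranges over $\mathcal{I}_Y$ and $A:=g^{-1}(B)$, so that
$g(A)=B\cap C$ and $G_g(B)=L_g\one_A$. We write $f\mu$ for the measure
with density $f$ with respect to $\mu$. It is stationary if $\mu$ is
stationary and $f$ is invariant. As $\ell$ and $p$ are invariant,
formula (\ref{GeneralUp}) says that $P_Y=\hat\mu$ for
$\mu=\ell^{-1}P_X$, and formula (\ref{GeneralDown}) says that
$P_X=(p\circ g)^{-1}\mu$ for $\mu=P_Y\circ g$.

Assume $P_X\in\mathbb{S}_X^g$ and (\ref{GeneralUp}), and put
$\mu:=\ell^{-1}P_X$. Then $P_Y=\hat\mu$ is stationary and
$P_Y\circ g=\mu$. We have $P_Y(B)=\int_A L_g\ell^{-1}dP_X=P_X(A)$. This
proves (ii) and shows that $P_Y$ is a probability measure. It follows
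that
\begin{align}
  \int_A p\circ g\,dP_X=\int_B p\,dP_Y=P_Y(B\cap C)=\mu(A)
  =\int_A\ell^{-1}dP_X.
\end{align}
By (\ref{Fields}), we get $p\circ g=\ell^{-1}>0$ $P_X$-almost surely.
This yields (\ref{GeneralDown}) and, by (ii), also
$P_Y\in\mathbb{S}_Y^g$.

Conversely, assume $P_Y\in\mathbb{S}_Y^g$ and (\ref{GeneralDown}), and
put $\mu:=P_Y\circ g$. Then $\mu$ and $P_X$ are stationary. Function
$p$ vanishes almost surely outside the invariant event
$\hat\Omega_X\supset C$, so this event carries $P_Y$. Hence
$P_Y=\hat\mu$ by Section \ref{secInvertibility}. Formula
(\ref{GeneralDown}) with $g(A)=B\cap C$ gives
\begin{align}
  P_X(A)=P_Y(B)=\int_A L_g\,d\mu=\int_A L_g\cdot(p\circ g)\,dP_X.
\end{align}
Thus $P_X$ is a probability measure and, by (\ref{Fields}),
$\ell\cdot(p\circ g)=1$ $P_X$-almost surely. Therefore
$P_X\in\mathbb{S}_X^g$ and $\mu=\ell^{-1}P_X$, which yields
(\ref{GeneralUp}). $\Box$

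\subsection{Proof of Theorem \ref{theoAMS}}

We use a known criterion, cf.\ \cite{GrayKieffer80}. \emph{Let $P$ and
  $Q$ be probability measures on $\mathcal{J}_Z$, with $Q$ stationary.
  Then $P$ is AMS with $\bar P=Q$ if and only if $P=Q$ on
  $\mathcal{I}_Z$.} Necessity is immediate. For sufficiency, let
$D\in\mathcal{J}_Z$. By the Birkhoff ergodic theorem, the averages
$\frac{1}{n}\sum_{i=0}^{n-1}\one_D\circ T_Z^i$ converge $Q$-almost
surely. Their convergence set and their upper limit $\Phi$ are
invariant. So they converge $P$-almost surely as well, and their
$P$-integrals tend to $\int\Phi\,dP=\int\Phi\,dQ=Q(D)$.

For probability measures, $P_Y=P_X\circ g^{-1}$ is equivalent to
$P_X=P_Y\circ g$ with $P_Y(C)=1$, because $g$ is injective. Assume
these relations, and let $Q_X$ and $Q_Y$ be any pair matched by Theorem
\ref{theoStationary}. By part (ii) of that theorem and by
(\ref{Fields}), we have $P_X=Q_X$ on $\mathcal{I}_X$ if and only if
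$P_Y=Q_Y$ on $\mathcal{I}_Y$. By the criterion, $P_X$ is AMS with mean
$Q_X$ if and only if $P_Y$ is AMS with mean $Q_Y$. It remains to choose
$Q_X=\bar P_X$ when $P_X\in\mathbb{A}_X^g$, and $Q_Y=\bar P_Y$ when
$P_Y\in\mathbb{A}_Y^g$. $\Box$

\section{Open problems}
\label{secProblems}

We finish with two questions about the reach of the method. First, our
proof relies on the two-sided setting of \cite{Debowski24}.
Invertibility of the shift is used in (\ref{Cancellation}) and in
passing from $C$ to $T_Y^l C$. Moreover, every point of $C$ returns to
$C$ in both time directions by the very definition of the code. To
induce on an arbitrary event, one still needs Poincar\'e's theorem to
discard the points that do not return. The classical theory covers also
non-invertible transformations \cite[Section 1.5]{Aaronson97}, and we
do not know whether an equally short cancellation works there. Second,
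we have not touched the proportionality of entropy rates discussed in
\cite[Section 6]{Debowski24}, a counterpart of Abramov's formula
\cite{Abramov59}. It would be interesting to see whether Proposition
\ref{theoShift} can shorten its proof too.

\end{document}
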